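# Bandwidth Thresholds and Simultaneous Inference for Smooth Structural Change in Cointegrated Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a vector error-correction model of known rank and lag order whose adjustment coefficients and cointegrating vectors both vary smoothly with time. The standardised innovations are i.i.d. with four moments. For a system without an intercept, we derive the limit law of the kernel-weighted Johansen estimator of Liao and Wang (2026) at an interior date, without their high-level conditions and for every bandwidth with $h\to0$ and $Th\to\infty$. If the cointegrating vectors have a nonzero derivative, their estimator has a centred mixed normal limit if and only if $h=o(T^{-2/3})$, and its rate never exceeds $T^{1/3}$. The estimated adjustment matrix then has its usual normal limit if and only if $h=o(T^{-3/5})$, and is consistent if and only if $h=o(T^{-1/2})$. We next introduce a block-detrended estimator. Under explicit tuning conditions it converges faster and has a Gaussian limit, and with twice differentiable coefficients it permits deterministic drift. When all moments exist, it gives an asymptotically exact simultaneous confidence band for the cointegrating vectors over an interior interval. This yields a test of their constancy that allows the short-run dynamics to change.

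## 1 Introduction

The error-correction model of Engle and Granger (1987) and Johansen (1991) describes integrated variables through their equilibrium relations $\beta$ and their speeds of adjustment $\alpha$. After a policy change or another large shock, either may move. To tell the two kinds of change apart, one needs a distribution theory in which both depend on time.

Park and Hahn (1999) and Bierens and Martins (2010) approximate changing cointegrating coefficients by series expansions. Phillips, Li and Gao (2017) and Li, Phillips and Gao (2020) develop kernel methods for single-equation regressions. Gao, Peng and Yan (2023) treat a full system with changing $\alpha$ and constant $\beta$. Liao and Wang (2026) let both vary and propose a kernel-weighted Johansen estimator. Their main distribution theorem assumes the limits of the score and Hessian, together with a quadratic expansion of the criterion. To our knowledge, the limit law of this estimator has not been derived from the model.

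This paper makes three contributions. First, for a system without an intercept, Theorems 1 and 2 give explicit expansions of that estimator for every bandwidth with $h\to0$ and $Th\to\infty$. When $\beta$ has a nonzero derivative, they yield three necessary and sufficient conditions.

| Property | Holds if and only if |
|---|---|
| $\widehat\beta$ has its centred mixed normal limit | $h=o(T^{-2/3})$ |
| $\widehat\alpha$ has its centred normal limit | $h=o(T^{-3/5})$ |
| $\widehat\alpha$ is consistent | $h=o(T^{-1/2})$ |

In that case no bandwidth makes $\widehat\beta$ converge faster than $T^{1/3}$, however smooth the coefficients are.

Second, Theorem 3 gives a Gaussian limit for a modified estimator that removes a separate polynomial trend from each short block of observations. With suitable tuning and no intercept, its rate exponent can be arbitrarily close to $4/9$ for Lipschitz coefficients, and to $16/25$ for coefficients with Lipschitz derivatives. In the latter case an unrestricted intercept is also allowed, with exponent arbitrarily close to $14/25$.

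Third, when all moments exist and the tuning conditions hold at a polynomial rate, Theorem 4 makes this approximation simultaneous over all dates in an interior interval. It provides a confidence band for the path of $\beta$, and a test of constancy of $\beta$ whose asymptotic size is unaffected by smooth post-intervention changes in $\alpha$ or in volatility.

Throughout, the rank and lag order are known, the kernel has compact support, and the innovations are serially independent. The last two conditions are narrower than those of Liao and Wang. With serially correlated errors, however, the lagged regressors are endogenous and $\widehat\alpha$ is generally inconsistent even for constant coefficients.

Section 2 sets out the model, estimators and assumptions. Section 3 contains the pointwise theory, Section 4 the band and the test, and Section 5 concludes. All proofs are in Appendix A.

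## 2 Cointegrating model with smoothly changing coefficients

Phillips, Li and Gao (2017) observe that an integrated regressor is nearly constant within a kernel window, which makes the local signal matrix degenerate. After a path-dependent rotation they obtain the rate $T\sqrt h$ in one direction and $Th$ in the others, under undersmoothing. We use their rotation in version (N) of Theorem 1. Their regression has no adjustment matrix, and its coefficient path does not enter the law of the regressors.

Gao, Peng and Yan (2023) prove a time-varying Granger representation and the asymptotic normality of local linear estimators of $\alpha$. Since their $\beta$ is constant, the same linear combinations are locally stationary throughout the sample. This property is lost when $\beta$ moves.

Liao and Wang (2026) state the two rates $T\sqrt h$ and $Th$ for the system estimator, with no bandwidth restriction beyond $h\to0$ and $Th\to\infty$ (their Theorems 2 and 4). For Lipschitz coefficients they state a normal limit for $\widehat\alpha$ when $Th^3\to0$ (their Theorem 5). These statements are conditional on their high-level assumptions. We determine when the conclusions hold.

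### 2.1 Model and identification

Let $X_t\in\mathbb R^p$ satisfy
$$
\Delta X_t=\alpha_t\beta_t'X_{t-1}+\sum_{i=1}^{k-1}\Gamma_{i,t}\Delta X_{t-i}+\mu_t+\varepsilon_t,\qquad \varepsilon_t=\omega_te_t,\qquad t=1,\dots,T. \tag{1}
$$
A subscript $t$ on a coefficient function denotes its value at $t/T$. The rank is $r$, with $0<r<p$. Put $q=p-r$ and normalise $\beta(\delta)=(I_r,C(\delta)')'$, where $C(\delta)$ is $q\times r$. The intervention occurs at the sample fraction $\delta^*$, and we estimate at a fixed $\delta_0\in(\delta^*,1)$. Writing the level term as $X_{t-k}$, as Liao and Wang do, only redefines the $\Gamma_i$ and leaves their estimator unchanged.

Let $R=(0,I_q)$, and let $X^{(1)}_{t-1}$ contain the first $r$ coordinates of $X_{t-1}$. Define
$$
x_t=RX_{t-1},\quad z_t=\beta_t'X_{t-1},\quad Z_t=(\Delta X_{t-1}',\dots,\Delta X_{t-k+1}')',\quad s_t=(z_t',Z_t')',
$$
and $\Theta=(\alpha,\Gamma_1,\dots,\Gamma_{k-1})$. With the coefficients frozen at $\delta$, the model has the companion form $s_{t+1}=A(\delta)s_t+G(\delta)(\mu+\varepsilon_t)$. The entries of $A$ and $G$ are polynomials in $\Theta$ and $C$. For $k=1$, $A=I_r+\beta'\alpha$ and $G=\beta'$. With $J=(I_r,0)'$, model (1) gives exactly
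$$
\begin{aligned}
s_{t+1}&=A_ts_t+G_t(\mu_t+\varepsilon_t)+J(C_{t+1}-C_t)'x_{t+1},\\
x_{t+1}&=x_t+R(\Theta_ts_t+\mu_t+\varepsilon_t).
\end{aligned} \tag{2}
$$

### 2.2 Kernel estimation of the coefficient functions

Put $n=Th$ and $v_t=(t/T-\delta_0)/h$.

**The local reduced-rank estimator.** Using the weights $K(v_t)$, regress $\Delta X_t$ and $X_{t-1}$ on $(Z_t',1)'$. Let $S_{00},S_{01},S_{11}$ be the weighted average cross-products of the residuals. Take the eigenvectors belonging to the $r$ largest roots of
$$
\det(\lambda S_{11}-S_{10}S_{00}^{-1}S_{01})=0, \tag{3}
$$
normalise them to $\widehat\beta=(I_r,\widehat C')'$, and set $\widehat\alpha=S_{01}\widehat\beta(\widehat\beta'S_{11}\widehat\beta)^{-1}$. This is the estimator of Liao and Wang, which we call version (I). Version (N) omits the constant from the preliminary regressions.

**The block-detrended estimator.** Fix an integer $\ell\ge1$ and let $\mathbf p_j(v)=(1,v,\dots,v^j)'$. Divide the sample into consecutive blocks $I$ of $L$ dates. Let $t_I$ be the first date of $I$, put $v_I=v_{t_I}$, and give each date in $I$ the weight $K(v_I)$. By weighted least squares, regress $\Delta X_t$ on
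$$
\mathbf p_{\ell-1}(v_t)\otimes(X_{t-1}^{(1)\prime},Z_t')',\qquad \mathbf p_{2\ell-2}(v_t)\otimes x_t,
$$
and a separate polynomial in $t$ of degree $3\ell-3$ for each block. For $\ell=1$ this is a local constant regression with block intercepts.

Let $\widetilde\alpha$ and $\widetilde\Pi_2$ be the coefficients on $X_{t-1}^{(1)}$ and $x_t$ that carry the power $v_t^0$. Let $\widetilde\Omega$ be the weighted residual covariance matrix. Define
$$
\widetilde\Xi=\widetilde\alpha'\widetilde\Omega^{-1}\widetilde\alpha,\qquad \widetilde C=\widetilde\Pi_2'\widetilde\Omega^{-1}\widetilde\alpha\,\widetilde\Xi^{-1}. \tag{4}
$$
Step (4) is the usual generalised least squares step of the constant-coefficient theory (see Ahn and Reinsel, 1990). Finally, let $\widetilde\Lambda$ be the weighted covariance matrix of $x_t$ after the block polynomials are removed.

### 2.3 Remark on the two estimators

The local reduced-rank estimator treats $\beta(\delta_0)'X_{t-1}$ as stationary within the window. However,
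$$
\beta(\delta_0)'X_{t-1}=z_t-\{C_t-C(\delta_0)\}'x_t .
$$
Since $x_t$ has order $\sqrt T$, the last term is approximately a linear trend of height $h\sqrt T$. An $O(h)$ approximation to the coefficients is therefore not enough to control the estimator.

Block polynomials remove this trend and retain the short-range variation of $x_t$. The idea is related to differencing out a smooth nuisance function (Yatchew, 1997). It introduces a bias of order $1/L$, of the kind studied by Nickell (1981). The leading part of that bias cancels in (4), because the innovations that drive the common trends are uncorrelated with those in the score for $\beta$. This is the orthogonality behind Johansen's (1991) mixed normal limit.

### 2.4 Assumptions

**Assumption 1 (Smoothness of order $\ell$).** The functions $\Theta,C,\mu,\omega$ are Lipschitz on $[0,1]$, and each $\omega(\delta)$ is nonsingular. On $[\delta^*,1]$, the functions $\Theta,C,\mu$ have Lipschitz derivatives of order $\ell-1$.

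**Assumption 2 (Integration of order one).** For every $\delta\in[0,1]$, the spectral radius of $A(\delta)$ is less than one.

**Assumption 3 (Innovations).** The $e_t$, $t\in\mathbb Z$, are i.i.d. with mean zero, covariance $I_p$ and finite fourth moments. Also $X_t=0$ for $t\le0$.

**Assumption 4 (Kernel and bandwidth).** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$. Moreover $h\to0$ and $Th\to\infty$.

Assumption 2 is the companion form of the usual $I(1)$ condition (see Hansen, 2005). For each $\delta$ define
$$
\begin{gathered}
\Omega=\omega\omega',\qquad \Xi=\alpha'\Omega^{-1}\alpha,\qquad \alpha^+=\Omega^{-1}\alpha\,\Xi^{-1},\\
\Upsilon=R\Theta(I-A)^{-1},\qquad \Psi=R+\Upsilon G,\qquad \Lambda=\Psi\Omega\Psi',\\
\Sigma_s=\sum_{j\ge0}A^jG\Omega G'A'^j,\qquad \Sigma=(J'\Sigma_s^{-1}J)^{-1}.
\end{gathered}
$$
From now on, a coefficient without an argument or subscript is evaluated at $\delta_0$.

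## 3 Large sample theory

### 3.1 Representation of the process

Let $\Phi(\delta,\delta')$ be the absolutely continuous solution of
$$
\partial_\delta\Phi(\delta,\delta')=\Upsilon(\delta)J\dot C(\delta)'\Phi(\delta,\delta'),\qquad \Phi(\delta',\delta')=I_q .
$$

**Lemma 1 (Representation with a moving cointegrating space).** *Let Assumptions 1–3 hold.*

*(i) At every $\delta$, $\Psi\alpha=0$, and $\Xi,\Lambda,\Sigma_s$ are positive definite.*

*(ii) For some $\rho<1$, uniformly in $j<t\le T$, we have $\|A_{t-1}\cdots A_{j+1}\|=O(\rho^{t-j})$ and*
$$
\begin{aligned}
s_t&=\sum_{j=1}^{t-1}\{A_{t-1}\cdots A_{j+1}G_j+O(T^{-1})\}(\mu_j+\varepsilon_j),\\
x_t&=\sum_{j=1}^{t-1}\{\Phi(t/T,j/T)\Psi_j+O(\rho^{t-j}+T^{-1})\}(\mu_j+\varepsilon_j),
\end{aligned}
$$
*with deterministic remainders. Hence, if $t/T\to\delta_0$,*
$$
T^{-1/2}(x_t-\mathbb Ex_t)\Rightarrow F\sim N\Big(0,\int_0^{\delta_0}\Phi(\delta_0,\delta)\Lambda(\delta)\Phi(\delta_0,\delta)'d\delta\Big),
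$$
*and this covariance matrix is nonsingular.*

*(iii) Uniformly for $t/T$ in a compact subset of $(\delta^*,1)$, both $\Delta^{j}\mathbb Es_t$ and $\Delta^{j+1}\mathbb EX_t$ are $O(T^{-j})$ for $0\le j<\ell$.*

Appendix A gives the proof. The factor $\Phi$ records the feedback from the moving equilibrium to the common trends. It equals the identity in the constant-$\beta$ model of Gao, Peng and Yan (2023).

### 3.2 Asymptotic distribution of the local reduced-rank estimators

Let $W$ be a Brownian motion on $[-1,1]$ with $W(-1)=0$ and covariance $\Omega$, independent of $F$. Put $B=\Psi W$ and $W_\alpha=\alpha^{+\prime}W$. These two processes are independent because $\Psi\Omega\alpha^+=0$.

Let $Q(x)=(x/\|x\|,Q^\perp(x))$ be an orthogonal matrix that depends only on the direction of $x$ and is almost everywhere continuous. Put $t_-=\lfloor T(\delta_0-h)\rfloor$, and define
$$
\begin{aligned}
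&\text{(I):}&&\mathcal D_T=Th\,I_q,&&\mathcal X(v)=B(v)-\textstyle\int KB;\\
&\text{(N):}&&\mathcal D_T=\operatorname{diag}(T\sqrt h,\,Th\,I_{q-1})\,Q(x_{t_-})',&&\mathcal X(v)=\big(\|F\|,\ B(v)'Q^\perp(F)\big)'.
\end{aligned}
$$
With integrals over $[-1,1]$, set
$$
H=\int K\mathcal X\mathcal X',\quad \mathcal B=\int vK\mathcal X,\quad g=\dot C(\delta_0)'F,\quad \mathcal G=\Big(\int v^2K-\mathcal B'H^{-1}\mathcal B\Big)gg'.
$$

**Theorem 1 (Distribution of $\widehat\beta$).** *Let Assumptions 1–4 hold with $\ell=1$. Suppose that $\mu\equiv0$ and that $C$ is differentiable at $\delta_0$. For either version, $\widehat C$ exists with probability tending to one, and*
$$
\mathcal D_T(\widehat C-C)=U_T+Th^{3/2}V_T,
$$
*where*
$$
(U_T,V_T)\Rightarrow(U,V)=\Big(H^{-1}\int K\mathcal X\,dW_\alpha',\ \ H^{-1}\mathcal Bg'\Big).
$$
*Given $(F,B)$, $\operatorname{vec}U$ is centred normal with the nonsingular covariance $\Xi^{-1}\otimes H^{-1}(\int K^2\mathcal X\mathcal X')H^{-1}$.*

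When $Th^{3/2}\to0$, version (N) thus has the two rates stated by Liao and Wang, now under primitive conditions. Their own version (I) has the single rate $Th$, even in a bivariate system. Its local intercept absorbs the level $x_{t_-}$, which is the source of the faster rate.

**Theorem 2 (Distribution of $\widehat\alpha$).** *Under the conditions of Theorem 1, there are matrices $\mathcal G_T\Rightarrow\mathcal G$ such that*
$$
\widehat\alpha=\{\alpha\Sigma+o_p(1)\}\{\Sigma+Th^2\mathcal G_T+o_p(1+Th^2)\}^{-1}. \tag{5}
$$
*If $Th^2\to0$, then*
$$
\widehat\alpha-\alpha=(Th)^{-1/2}\mathcal N_T-Th^2\{\alpha\mathcal G_T\Sigma^{-1}+o_p(1)\}. \tag{6}
$$
*Here $\mathcal N_T\Rightarrow\mathcal N$ jointly with $(U_T,V_T,\mathcal G_T)$, and $\operatorname{vec}\mathcal N\sim N(0,(\int K^2)\,\Sigma^{-1}\otimes\Omega)$ is independent of $(F,W)$.*

**Corollary 1 (Sharp bandwidth thresholds).** *Consider version (I) under the conditions of Theorem 1, with $\dot C(\delta_0)\ne0$.*

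*(i) The ratio $\|\widehat C-C\|/\{(Th)^{-1}+h^{1/2}\}$ and its reciprocal are both $O_p(1)$. Moreover, $Th(\widehat C-C)\Rightarrow U$ if and only if $T^2h^3\to0$.*

*(ii) $\sqrt{Th}(\widehat\alpha-\alpha)\Rightarrow\mathcal N$ if and only if $T^3h^5\to0$.*

*(iii) $\widehat\alpha$ is consistent if and only if $Th^2\to0$. If $Th^2\to\infty$, its smallest singular value tends to zero in probability.*

Appendix A proves these three results. Part (i) shows that the best rate for $\widehat C$ is $T^{1/3}$. By part (iii), a rank-one system estimated with the common choice $h\asymp T^{-1/5}$ has $\widehat\alpha\to_p0$. A moving equilibrium can therefore be mistaken for a collapse of error correction.

The restriction on $\mu$ cannot simply be dropped.

**Proposition 1 (Drift).** *Let Assumptions 1–4 hold with $\ell=2$, and put $\bar x=\int_0^{\delta_0}\Phi(\delta_0,\delta)\Psi(\delta)\mu(\delta)\,d\delta$. If $\dot C(\delta_0)'\bar x\ne0$, then version (I) of $\widehat\alpha\widehat\beta'$ is inconsistent for $\alpha\beta'$ at every bandwidth satisfying Assumption 4.*

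### 3.3 Asymptotic distribution of the block-detrended estimator

Let $\mathcal K_j=\int K\mathbf p_j\mathbf p_j'$. Let $K^*(v)$ be the first coordinate of $\mathcal K_{2\ell-2}^{-1}\mathbf p_{2\ell-2}(v)K(v)$, and put $\nu=\int K^{*2}$. Let $c_\ell>0$ be the expected squared $L^2[0,1]$ distance of a standard Brownian motion from the polynomials of degree at most $3\ell-3$. For example, $c_1=1/6$.

Put $\zeta=(TL)^{1/2}(L/T)^\ell$ if $\mu\equiv0$, and $\zeta=TL^{1/2}(L/T)^\ell$ otherwise. The tuning conditions are expressed through
$$
\eta_T=(L/n)^{1/2}+(n/L^3)^{1/2}+h(n/L)^{1/2}+h^\ell(nL)^{1/2}+\zeta. \tag{7}
$$
For a $q\times r$ matrix $C^\circ$, define the studentised statistic
$$
\mathcal Z(\delta_0;C^\circ)=(n/\nu)^{1/2}\,\widetilde\Lambda^{1/2}(\widetilde C-C^\circ)\,\widetilde\Xi^{1/2}.
$$

**Theorem 3 (Distribution of $\widetilde C$).** *Let Assumptions 1–4 hold and let $\eta_T\to0$. Then*
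$$
\sqrt{nL}\,\operatorname{vec}(\widetilde C-C)\Rightarrow N\big(0,\ \nu c_\ell^{-1}\,\Xi^{-1}\otimes\Lambda^{-1}\big),\qquad \operatorname{vec}\mathcal Z(\delta_0;C)\Rightarrow N(0,I_{qr}).
$$

Appendix A gives the proof. To see which rates are available, let $\bar\gamma=(2\ell-1)/(2\ell+1)$ if $\mu\equiv0$. Otherwise require $\ell\ge2$ and let $\bar\gamma=(2\ell-2)/(2\ell+1)$. Take $h\asymp T^{-\gamma_1}$ and $L\asymp T^{\gamma_2}$, with $\gamma_2$ slightly below $\bar\gamma$ and $\gamma_1$ slightly above $(1+\gamma_2)/(2\ell+1)$. Then
$$
\max\{(1-\gamma_1)/3,\ 1-3\gamma_1\}<\gamma_2<1-\gamma_1,
$$
and all five terms in (7) decay polynomially. The exponent of $\sqrt{nL}$ approaches $\ell(1+\bar\gamma)/(2\ell+1)$, which gives the values $4/9$, $16/25$ and $14/25$ quoted in the Introduction.

## 4 Simultaneous inference and testing

### 4.1 Confidence band for the post-intervention path

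Fix $\delta^*<\delta_1<\delta_2<1$, and let $\mathbb G$ contain every point $t/T$ in $[\delta_1,\delta_2]$. Use the same blocks at all these points. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Let $\chi_I^*$ be independent $q\times r$ matrices of independent standard normal variables, and set
$$
\pi_I^*(\delta)=\Big(\frac{L}{n\nu}\Big)^{1/2}K^*\Big(\frac{t_I/T-\delta}{h}\Big),\qquad \mathcal M^*=\max_{\delta\in\mathbb G}\Big\|\sum_I\pi_I^*(\delta)\chi_I^*\Big\|_{\max}.
$$
The law of $\mathcal M^*$ involves no unknown parameter. Denote its $(1-\tau)$-quantile by $c^*_{1-\tau}$.

**Theorem 4 (Simultaneous Gaussian approximation).** *Let Assumptions 1–4 hold. Suppose that $e_t$ has moments of all orders and that $\eta_T=O(T^{-\gamma})$ for some $\gamma>0$. Then*
$$
\sup_{y\in\mathbb R}\Big|\mathbb P\Big(\max_{\delta\in\mathbb G}\|\mathcal Z(\delta;C(\delta))\|_{\max}\le y\Big)-\mathbb P(\mathcal M^*\le y)\Big|\to0.
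$$
*In particular, the sets $\{C^\circ:\|\mathcal Z(\delta;C^\circ)\|_{\max}\le c^*_{1-\tau}\}$ contain $C(\delta)$ for all $\delta\in\mathbb G$ with probability tending to $1-\tau$.*

### 4.2 Test for constancy of the cointegrating vectors

Let $C_0$ be the pre-intervention value, and consider $H_0:C(\delta)=C_0$ on $[\delta_1,\delta_2]$. The null hypothesis places no restriction on the other post-intervention coefficients beyond Assumptions 1 and 2. The test has three steps.

1. Estimate $C_0$ by $\widehat C_0$ from the pre-intervention sample.
2. Compute $\mathcal M=\max_{\delta\in\mathbb G}\|\mathcal Z(\delta;\widehat C_0)\|_{\max}$.
3. Obtain $c^*_{1-\tau}$ by simulating $\mathcal M^*$, and reject if $\mathcal M>c^*_{1-\tau}$.

**Corollary 2 (Size and consistency).** *Assume the conditions of Theorem 4 and $\widehat C_0-C_0=O_p(T^{-1})$. The rejection probability tends to $\tau$ under $H_0$. It tends to one if $C(\delta)\ne C_0$ for some $\delta\in[\delta_1,\delta_2]$.*

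Both results are proved in Appendix A. Johansen's (1991) estimator has the required rate when $\delta^*>0$ and the pre-intervention coefficients are constant.

## 5 Conclusion

A moving cointegrating vector leaves a trend of height $h\sqrt T$ in the local equilibrium error. In a system without an intercept, this trend determines the bias of the local Johansen estimator and the three thresholds of Corollary 1. Removing it block by block gives Gaussian inference at faster rates, and simultaneous inference under stronger moment conditions.

The results are asymptotic and concern interior dates. We make no optimality claim for the block-detrended estimator. Its finite-sample behaviour and the data-driven choice of $(h,L)$ remain to be studied.

## Appendix A

The constants $c<\infty$ and $\rho<1$ may change from line to line. They do not depend on $T$. In Lemma 2 and in the proofs of Theorems 3 and 4, they are also uniform for $\delta_0$ in a compact subset of $(\delta^*,1)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_m$ for the $L^m$ norm.

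### Proof of Lemma 1

*Part (i).* The companion form gives $AJ=J+G\alpha$, so $(I-A)^{-1}G\alpha=-J$. Thus $\alpha$ has full column rank, and $\Psi\alpha=R\alpha-R\Theta J=0$.

For $y\in\mathbb R^q$, put $b=(-y'C,y')'$, $s=(0,b',\dots,b')'$ and $e=b-\Theta s$. Since $\beta'b=0$, we have $As+Ge=s$. Hence $\Psi e=Re+R\Theta s=y$. So $\Psi$ has rank $q$ and $\Lambda>0$.

In the frozen system, a free choice of shocks amounts to a free choice of the $\Delta X_t$. Starting from zero, $k$ steps produce the state $(\beta'\sum_{t\le k}\Delta X_t,\Delta X_k,\dots,\Delta X_2)$, which is arbitrary. Thus $(A,G)$ is controllable and $\Sigma_s>0$.

*Part (ii).* By compactness and Assumption 2, there is an $i$ with $\sup_\delta\|A(\delta)^i\|\le1/4$. A product of $i$ consecutive matrices $A_t$ differs from such a power by $O(T^{-1})$. This proves the geometric bound on products.

By linearity, it remains to find the response of (2) to a unit impulse at date $j$. For this response, $x_{j+1}=R$ and $s_{j+1}=G_j+O(T^{-1})$. With $m_t=\max_{j<i\le t}\|x_i\|$, equation (2) gives
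$$
\|s_t\|\le c\rho^{t-j}+cm_t/T,\qquad m_{t+1}\le(1+c/T)m_t+c\rho^{t-j}.
$$
Gronwall's inequality yields $m_t\le c$. The formula for $s_t$ follows, as does $\sum_t\|s_t\|\le c$.

Put $\psi_t=x_t+\Upsilon_ts_t$. Since $R\Theta_t+\Upsilon_tA_t=\Upsilon_t$,
$$
\psi_{t+1}=\{I+\Upsilon_tJ(C_{t+1}-C_t)'\}\psi_t+O\{(\|s_t\|+\|s_{t+1}\|)/T\},
$$
and $\psi_{j+1}=\Psi_j+O(T^{-1})$. The matrix multiplying $\psi_t$ equals $\Phi((t+1)/T,t/T)+O(T^{-2})$. Therefore $\psi_t=\Phi(t/T,j/T)\Psi_j+O(T^{-1})$, which gives the formula for $x_t$. The Lindeberg theorem gives the normal limit. Its covariance is nonsingular because $\Phi$ is invertible and $\Lambda>0$.

*Part (iii).* Part (ii) gives $\mathbb Es_t=O(1)$ and $\mathbb Ex_t=O(T)$. Since $\mathbb E\Delta X_t=\Theta_t\mathbb Es_t+\mu_t$, the case $j=0$ follows.

Suppose that the claim holds below $j$, where $j<\ell$. Take expectations in the first line of (2) and apply $\Delta^j$. The discrete Leibniz rule and the bounds $\Delta^iC_t=O(T^{-i})$, $i\le\ell$, give
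$$
\Delta^j\mathbb Es_{t+1}=A_t\Delta^j\mathbb Es_t+O(T^{-j}).
$$
Iterate from the left end of a slightly larger subinterval of $(\delta^*,1)$. The initial term is exponentially small, so $\Delta^j\mathbb Es_t=O(T^{-j})$. Another use of the Leibniz rule bounds $\Delta^{j+1}\mathbb EX_t$. ∎

### Moment bounds used in the proofs

Let $\mathcal W=\{t:|t-T\delta_0|\le2n\}$ and $w_t=x_{t+1}-x_t$. A superscript $c$ denotes subtraction of the expectation. As in the theory of locally stationary processes (Dahlhaus, 1997), define the frozen processes
$$
\bar\varepsilon_t=\omega e_t,\qquad \bar s_t=\sum_{j<t}A^{t-j-1}G\bar\varepsilon_j,\qquad \bar w_t=R(\Theta\bar s_t+\bar\varepsilon_t).
$$
Substitution gives the Beveridge–Nelson identity (see Phillips and Solo, 1992)
$$
\bar w_t=\Psi\bar\varepsilon_t-\Upsilon(\bar s_{t+1}-\bar s_t). \tag{A.1}
$$

We use three classes of arrays $(a_t)_{t\in\mathcal W}$, all with deterministic coefficients.

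- An array is *regular* if $a_t=\sum_{j\le t}a_{tj}e_j$ with $\|a_{tj}\|\le c(\rho^{t-j}+T^{-1}1\{j\ge1\})$.
- It is *small* if this bound holds with $h\rho^{t-j}$ in place of $\rho^{t-j}$.
- It is a *level array* if $a_t=a_{t0}+\sum_{j=1}^Ta_{tj}e_j$ with $\|a_{t0}\|\le c\sqrt T$ and $\|a_{tj}\|\le c$.

Each class is closed under multiplication by bounded deterministic sequences.

**Lemma 2.** *Let Assumptions 1–4 hold, and let $m\ge2$ satisfy $\mathbb E\|e_t\|^{2m}<\infty$.*

*(i) The arrays $s_t^c$, $\varepsilon_t$, $\Delta X_t^c$ and $w_t^c$ are regular. They differ from their frozen versions by small arrays.*

*(ii) Let $a,b$ be scalar regular arrays, and put $\mathcal Q=\sum_{t,t'\in\mathcal W}\lambda_{tt'}a_tb_{t'}$. For deterministic weights,*
$$
\Big\|\sum_t\lambda_ta_t\Big\|_m\le c\Big(\sum_t\lambda_t^2\Big)^{1/2},\qquad |\mathbb E\mathcal Q|\le cn\|\lambda\|_{\max},\qquad \|\mathcal Q-\mathbb E\mathcal Q\|_m\le c\|\lambda\|_F.
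$$
*If $a$ is small, these bounds improve by the factors $\sqrt h$, $h$ and $\sqrt h$, respectively.*

*(iii) If $a$ is regular and $b$ is a level array, then $\|\sum_{t\in\mathcal W}a_tb_t\|_m\le c\sqrt{nT}$.*

*Proof.* Regularity follows from Lemma 1(ii). For $t\in\mathcal W$ and $j\ge1$, telescoping gives
$$
\|A_{t-1}\cdots A_{j+1}G_j\omega_j-A^{t-j-1}G\omega\|\le c(t-j)\{h+(t-j)/T\}\rho^{t-j}.
$$
After enlarging $\rho$, this is at most $ch\rho^{t-j}$. The frozen coefficients with $j\le0$ obey the same bound, since then $t-j\ge T\delta_0/2$. This proves (i) for $s_t^c$. The other cases follow from Lipschitz continuity and $\Delta X_t^c=\Theta_ts_t^c+\varepsilon_t$.

Let $\mathbf a=(a_{tj})$ be the coefficient matrix of $a$. By the Schur test, its geometric part has operator norm $O(1)$, or $O(h)$ if $a$ is small. The remaining part has Frobenius norm $O(\sqrt{nT}/T)=O(\sqrt h)$. Thus $\|\mathbf a\|=O(1)$, or $O(\sqrt h)$ if $a$ is small.

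The $L^m$ norm of a linear form in the $e_j$, or of a centred quadratic form, is at most $c$ times the Frobenius norm of its coefficients. This inequality goes back to Whittle (1960). For vector innovations it follows by applying the Burkholder and Minkowski inequalities once to the linear and diagonal terms, and twice to the off-diagonal terms. Since $\|\mathbf a'\lambda\mathbf b\|_F\le\|\mathbf a\|\|\lambda\|_F\|\mathbf b\|$, the first and third bounds in (ii) follow. The second follows from $|\operatorname{Cov}(a_t,b_{t'})|\le c(\rho^{|t-t'|}+T^{-1})$, where the geometric term gains a factor $h$ if $a$ is small.

In (iii), the deterministic part of $b$ contributes $O(\sqrt{nT})$ by (ii). The random part contributes a mean of order $n$ and a fluctuation of order $\|\mathbf a\|\|\mathbf b\|_F=O(\sqrt{nT})$. ∎

### Proof of Theorems 1 and 2

Here $\mu\equiv0$, so $X_t$ has mean zero. Put $\kappa=h\sqrt T$, and note that $\kappa/\sqrt n=\sqrt h$. Define
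$$
d_t=(C_t-C)'x_t,\qquad y_t=\beta'X_{t-1}=z_t-d_t,\qquad u_t=\varepsilon_t+(\Theta_t-\Theta)s_t+\alpha d_t.
$$
Then
$$
\Delta X_t=\alpha y_t+(\Gamma_1,\dots,\Gamma_{k-1})Z_t+u_t. \tag{A.2}
$$
Let $\xi_t=\sqrt n(\mathcal D_T')^{-1}x_t$, with its weighted mean subtracted in version (I). For any two series, $S_{ab}$ denotes their weighted average cross-product after the preliminary regression. The index $0$ refers to $\Delta X_t$.

*Step 1: sample moments.* By (A.1) and Lemma 2, the following hold in $L^2$, uniformly over the kernel window:
$$
\frac{x_t-x_{t_-}}{\sqrt n}=\frac1{\sqrt n}\sum_{j=t_-}^{t-1}\Psi\bar\varepsilon_j+o(1),\qquad \frac{d_t}\kappa=v_t\dot C'\frac{x_{t_-}}{\sqrt T}+o(1). \tag{A.3}
$$
Let $a$ be regular, and let $\lambda_t=O(n^{-1})$ be deterministic weights on that window. Lemma 2(ii) gives $\sum\lambda_ta_t=O_p(n^{-1/2})$. Writing $x_t-x_{t_-}$ as a sum of the $w_j$, it also gives $\sum\lambda_t(x_t-x_{t_-})a_t'=O_p(1)$. Hence the weighted cross-products of $\xi_t$ and of $d_t/\kappa$ with any regular array are $O_p(n^{-1/2})$.

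Lemma 2 also shows that the weighted second moment of $s_t$ tends to $\Sigma_s>0$, and that its cross-product with $\varepsilon_t$ is $O_p(n^{-1/2})$. Partialling out $Z_t$ therefore changes the cross-products among $\xi_t$, $d_t/\kappa$ and $\varepsilon_t$ by $O_p(n^{-1})$. For regular $a$ we obtain
$$
\begin{gathered}
S_{\xi a}=O_p(n^{-1/2}),\qquad S_{da}=O_p(\sqrt h),\\
S_{zz}\to_p\Sigma,\qquad S_{0y}\to_p\alpha\Sigma,\qquad S_{00}\to_p\Sigma_{00}:=\Omega+\alpha\Sigma\alpha'.
\end{gathered} \tag{A.4}
$$

Consider the partial sums of $n^{-1/2}(\bar\varepsilon_t,\bar\varepsilon_t\bar s_t')$ from $t_-$ onwards. Restarting $\bar s_t$ from zero at $t_-$ changes them by $o_p(1)$ uniformly and makes them independent of $x_{t_-}$. The martingale functional central limit theorem applies. Its two limiting Brownian motions are independent because $\mathbb E\bar s_t=0$, and both are independent of $F$.

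The remainders in (A.3) are predictable, so their contribution to $\sqrt nS_{\xi\varepsilon}$ is $o_p(1)$. If adapted integrands and martingale integrators with bounded second moments converge jointly in Skorokhod space, then their stochastic integrals converge jointly with them (Kurtz and Protter, 1991, Theorem 2.2). With the continuous mapping theorem and $\int vK=0$, this gives, jointly,
$$
\begin{gathered}
S_{\xi\xi}\Rightarrow H,\qquad \sqrt nS_{\xi\varepsilon}\Rightarrow\int K\mathcal X\,dW',\qquad \sqrt nS_{\varepsilon z}\Sigma^{-1}\Rightarrow\mathcal N,\\
\kappa^{-1}S_{\xi d}\Rightarrow\mathcal Bg',\qquad \kappa^{-2}S_{dd}\Rightarrow\Big(\int v^2K\Big)gg'.
\end{gathered} \tag{A.5}
$$
Almost surely, every nonzero linear combination of the coordinates of $B$ has positive quadratic variation on an interval where $K>0$. So $1$, $v$ and those coordinates are linearly independent in $L^2(K)$. It follows that, almost surely,
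$$
H>0,\qquad \int K^2\mathcal X\mathcal X'>0,\qquad \int v^2K-\mathcal B'H^{-1}\mathcal B>0. \tag{A.6}
$$

*Step 2: the eigenvalue problem.* Put $y_t^*=y_t-S_{y\xi}S_{\xi\xi}^{-1}\xi_t$, and use the index $*$ for this series. Define
$$
\mathcal G_T=\kappa^{-2}(S_{dd}-S_{d\xi}S_{\xi\xi}^{-1}S_{\xi d}).
$$
This matrix is positive semidefinite and $\mathcal G_T\Rightarrow\mathcal G$. By (A.4),
$$
S_{*\xi}=0,\qquad S_{**}=\Sigma+\kappa^2\mathcal G_T+o_p(1),\qquad S_{0*}=\alpha\Sigma+o_p(1).
$$
In the coordinates $(S_{**}^{-1/2}y_t^*,S_{\xi\xi}^{-1/2}\xi_t)$, problem (3) selects the $r$ leading left singular vectors of the matrix with row blocks
$$
P_1=S_{**}^{-1/2}S_{*0}S_{00}^{-1/2},\qquad P_2=S_{\xi\xi}^{-1/2}S_{\xi0}S_{00}^{-1/2}.
$$
Write $\sigma_r$ for the $r$th singular value. We have $\sigma_r(P_1)^{-1}=O_p(1+\kappa)$ and $P_2=O_p(n^{-1/2})$. Let $Y_1,Y_2$ be the row blocks of the leading singular vectors. The $r$th singular value of the stacked matrix is at least $\sigma_r(P_1)$, so
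$$
\|Y_2\|\le\|P_2\|/\sigma_r(P_1)=O_p(n^{-1/2}+\sqrt h)=o_p(1).
$$
This bound holds even when the $r$th root of (3) tends to zero.

Since $Y_1'Y_1=I_r-Y_2'Y_2$, the normalisation exists with probability tending to one. Up to a constant in version (I), the series $\hat z_t=\widehat\beta'X_{t-1}$ equals $y_t^*+D^{*\prime}\xi_t$, where
$$
D^*=S_{\xi\xi}^{-1/2}Y_2Y_1^{-1}S_{**}^{1/2}=O_p\{(1+\kappa)^2n^{-1/2}\}.
$$
Because $(1+\kappa)^2/n\to0$,
$$
S_{0\hat z}=\alpha\Sigma+o_p(1),\qquad S_{\hat z\hat z}=\Sigma+\kappa^2\mathcal G_T+o_p(1+\kappa^2). \tag{A.7}
$$
As $\widehat\alpha=S_{0\hat z}S_{\hat z\hat z}^{-1}$, this proves (5).

*Step 3: the cointegrating vectors.* The columns of $\widehat\beta$ span an invariant subspace of (3). Therefore
$$
S_{10}S_{00}^{-1}S_{0\hat z}=S_{1\hat z}S_{\hat z\hat z}^{-1}S_{\hat z0}S_{00}^{-1}S_{0\hat z}.
$$
Taking the rows that correspond to $\xi$ gives $S_{\xi\hat z}=S_{\xi0}\widehat\alpha^+$, where
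$$
\widehat\alpha^+=S_{00}^{-1}S_{0\hat z}(S_{\hat z0}S_{00}^{-1}S_{0\hat z})^{-1}S_{\hat z\hat z}.
$$
The identities $\Sigma_{00}\alpha^+=\alpha(\Xi^{-1}+\Sigma)$ and $\alpha'\alpha^+=I_r$ imply $\alpha^+=\Sigma_{00}^{-1}\alpha(\alpha'\Sigma_{00}^{-1}\alpha)^{-1}$. By (A.7), $\widehat\alpha^+=\alpha^++o_p(1)+O_p(\kappa^2)$.

Put $D=n^{-1/2}\mathcal D_T(\widehat C-C)$, so that $S_{\xi\hat z}=S_{\xi y}+S_{\xi\xi}D$. By (A.2), $S_{\xi0}\alpha^+=S_{\xi y}+S_{\xi u}\alpha^+$. Hence
$$
\begin{aligned}
S_{\xi\xi}D&=S_{\xi u}\alpha^++S_{\xi0}(\widehat\alpha^+-\alpha^+)\\
&=S_{\xi\varepsilon}\alpha^++S_{\xi d}+n^{-1/2}\{o_p(1)+O_p(\kappa^2)\}.
\end{aligned} \tag{A.8}
$$
Multiply by $\sqrt nS_{\xi\xi}^{-1}$. We have $\sqrt n\kappa=Th^{3/2}$ and $\kappa^2=o(Th^{3/2})$, so the two remainders can be absorbed into $U_T$ and $V_T$, respectively. Theorem 1 now follows from (A.5), (A.6) and the independence of $W_\alpha$ from $(F,B)$.

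*Step 4: the adjustment matrix.* Let $\kappa\to0$, so that $\sqrt h=o(n^{-1/2})$. By (A.2),
$$
\widehat\alpha-\alpha=(S_{uy}+S_{u\xi}D-\alpha D'S_{\xi\hat z})S_{\hat z\hat z}^{-1}.
$$
Equations (A.4) and (A.8) give
$$
\begin{aligned}
S_{uy}&=S_{\varepsilon z}-\alpha S_{dd}+O_p(\sqrt h),& S_{u\xi}&=\alpha S_{d\xi}+O_p(n^{-1/2}),\\
D&=S_{\xi\xi}^{-1}S_{\xi d}+O_p(n^{-1/2}),& S_{\xi\hat z}&=O_p(n^{-1/2}).
\end{aligned}
$$
The expression in parentheses is therefore $S_{\varepsilon z}-\kappa^2\alpha\mathcal G_T+o_p(n^{-1/2})$. Since $S_{\hat z\hat z}\to_p\Sigma$, equation (6) follows from (A.5). ∎

### Proof of Corollary 1

Since $F$ is nondegenerate, $g\ne0$ almost surely. In version (I), $\mathcal B=\int vKB$ is Gaussian with covariance $\Lambda\int_{-1}^1(\int_y^1vK(v)\,dv)^2dy>0$. With (A.6), this shows that $V\ne0$ and $\mathcal G\ne0$ almost surely.

We use one elementary fact. If $Y$ is centred Gaussian and $b\ne0$ is fixed, then $\mathbb Ee^{-\|Y+b\|^2}<\mathbb Ee^{-\|Y\|^2}$, as is seen by evaluating the Gaussian integral.

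(i) Along a subsequence with $Th^{3/2}\to\lambda\in[0,\infty]$,
$$
\frac{\widehat C-C}{(Th)^{-1}+h^{1/2}}\Rightarrow\frac{U+\lambda V}{1+\lambda},
$$
where the limit is $V$ if $\lambda=\infty$. Each limit is almost surely nonzero, which proves the first claim. For $0<\lambda<\infty$, the Gaussian fact applied conditionally on $(F,B)$ shows that $U+\lambda V$ and $U$ have different laws. For $\lambda=\infty$, $Th(\widehat C-C)$ is not tight. This proves the second claim.

(iii) If $Th^2\to\lambda<\infty$, equation (5) gives $\widehat\alpha\Rightarrow\alpha\Sigma(\Sigma+\lambda\mathcal G)^{-1}$. The limit equals $\alpha$ only when $\lambda=0$. If $Th^2\to\infty$, then $\|S_{\hat z\hat z}\|\to_p\infty$ by (A.7). Since $\widehat\alpha S_{\hat z\hat z}\widehat\alpha'\le S_{00}$, we get $\sigma_r(\widehat\alpha)^2\le\|S_{00}\|/\|S_{\hat z\hat z}\|\to_p0$. Passing to subsequences proves the equivalence.

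(ii) Either side of the equivalence implies $Th^2\to0$, the left side by (iii). In (6), the bias multiplied by $\sqrt{Th}$ has the factor $(T^3h^5)^{1/2}$. Apply the argument of (i) with $(\mathcal N,-\alpha\mathcal G\Sigma^{-1})$ in place of $(U,V)$. ∎

### Proof of Proposition 1

Put $b_T=\mathbb E\Delta X_{t_-}=O(1)$. Take expectations in
$$
\beta_t'\Delta X_t=\Delta z_{t+1}-(C_{t+1}-C_t)'x_{t+1}.
$$
By Lemma 1(ii) and (iii), $\beta'b_T\to-\dot C'\bar x\ne0$.

Lemma 1(iii) also gives $\mathbb E\Delta X_t=b_T+O(h)$ on $\mathcal W$. By Lemma 2, $n^{-1}(X_{t-1}-X_{t_-})=(v_t+1)b_T+o(1)$ in $L^2$, uniformly over the window. The weighted covariance matrix of $Z_t$ has a nonsingular limit, and its weighted covariance with $v_t$ tends to zero. Hence
$$
n^{-2}S_{11}=\Big(\int v^2K\Big)b_Tb_T'+o_p(1).
$$
Now $\widehat\Pi=\widehat\alpha\widehat\beta'$ satisfies $\widehat\Pi S_{11}\widehat\Pi'\le S_{00}=O_p(1)$. Consistency would thus force $\alpha\beta'b_T\to0$. This is impossible because $\alpha$ has full column rank. ∎

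### Proof of Theorem 3

Write $\eta=\eta_T$ and $\theta=(L/n)^{1/2}$. From (7),
$$
\theta+\zeta+\sqrt h+L^{-1/2}=O(\eta),\qquad n^{-1/2}+L^{-1}+h+h^\ell L=O(\theta\eta). \tag{A.9}
$$
In Steps 2 and 3, an $O(\cdot)$ bound on a sample moment is a bound in $L^m$, for any $m$ allowed in Lemma 2. Assumption 3 allows $m=2$.

Within a block, let $P$ be the projection off the polynomials of degree at most $3\ell-3$, and write $a^\dagger=Pa$. The entries of $I-P$ are $O(L^{-1})$, so $P$ has bounded absolute row sums. Let $\mathcal I$ be the strictly lower triangular matrix of ones, and put $N=P\mathcal I$. The entries of $N$ are bounded. By Riemann approximation,
$$
\sigma_L^2:=\sum_{t\ne j}N_{tj}^2=\|N\|_F^2+O(L),\qquad \sigma_L^2/L^2\to c_\ell .
$$
The normalised weight of a date $t\in I$ is $\pi_t=n^{-1}K(v_I)\{1+O(\theta^2)\}$. Put $M_{ab}=\sum_t\pi_ta_t^\dagger b_t^{\dagger\prime}$. The weights are constant on blocks, so one of the two daggers may be omitted.

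*Step 1: reparametrisation.* Let $\Theta_t^*$ and $C_t^*$ be the Taylor polynomials of degree $\ell-1$ about $\delta_0$, evaluated at $t/T$. They are polynomials in $v_t$ with bounded coefficients, and their errors are $O(h^\ell)$ on $\mathcal W$. In this proof, define
$$
\begin{gathered}
d_t=(C_t-C_t^*)'x_t,\qquad f_t=s_t-Jd_t,\\
u_t=\Delta X_t-\Theta_t^*f_t=\mu_t+\varepsilon_t+(\Theta_t-\Theta_t^*)s_t+\Theta_t^*Jd_t,\\
\mathbf f_t=\mathbf p_{\ell-1}(v_t)\otimes f_t,\qquad \mathbf x_t=\mathbf p_{2\ell-2}(v_t)\otimes x_t.
\end{gathered}
$$
The first block of $f_t$ is $X_{t-1}^{(1)}+C_t^{*\prime}x_t$. Thus $(\mathbf f_t,\mathbf x_t)$ is a nonsingular linear transformation of the original regressors, and $\Theta_t^*f_t$ is linear in $\mathbf f_t$.

Let $(\mathbf A,\mathbf B)$ be the coefficients in the weighted regression of $u^\dagger$ on $(\mathbf f^\dagger,\mathbf x^\dagger)$. Let $\mathbf A_0,\mathbf B_0$ be their blocks for the power $v_t^0$. Then $\widetilde\alpha=\alpha+\mathbf A_0J$ and $\widetilde\Pi_2=\widetilde\alpha C'+\mathbf B_0$. Hence
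$$
\widetilde C-C=\mathbf B_0'\widetilde\alpha^+,\qquad \widetilde\alpha^+=\widetilde\Omega^{-1}\widetilde\alpha\,\widetilde\Xi^{-1}. \tag{A.10}
$$

*Step 2: decomposition of the detrended variables.* We use the following symbols for finite sums of terms, coordinate by coordinate.

- $[1]$ stands for $Pa$, with $a$ regular.
- $[2]$ stands for $P\lambda w^c$, with $\lambda$ a deterministic block-diagonal matrix whose entries are bounded.
- $[3]$ stands for $\zeta(LT)^{-1/2}Pb$, with $b$ a level array.

We claim that
$$
\begin{aligned}
\mathbf f^\dagger&=(\mathbf p_{\ell-1}\otimes s^c)^\dagger+h^\ell[2]+[3],\\
u^\dagger&=\varepsilon^\dagger+h^\ell[1]+h^\ell[2]+[3],\\
\mathbf x^\dagger&=\mathbf p_{2\ell-2}(v_I)\otimes Nw^c+\theta^2[2]+[3].
\end{aligned} \tag{A.11}
$$

First consider the means, which vanish if $\mu\equiv0$. Each of $\mathbf f_t,u_t,\mathbf x_t$ is a linear combination of $X_t,\dots,X_{t-k}$ whose coefficients are bounded polynomials in $v_t$ of degree at most $2\ell-2$. By Lemma 1(iii) and Newton's difference formula, on each block $\mathbb EX_{t-i}$ is within $O\{T(L/T)^\ell\}$ of a polynomial of degree $\ell-1$. The projection $P$ annihilates the products of these polynomials. The detrended means are therefore $O(\zeta L^{-1/2})$, and so are of type $[3]$.

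For the centred parts, use $x_t^c=x_{t_I}^c+(\mathcal Iw^c)_t$. The variable $d_t^c$ appears multiplied by bounded polynomials $\phi(v_t)$ of degree at most $\ell-1$. The part involving $\mathcal Iw^c$ is of type $h^\ell[2]$. On each block, $C_t-C_t^*$ is within $O\{(L/T)^\ell\}$ of a polynomial of degree $\ell-1$. The detrended coefficient of $x_{t_I}^c$ is thus $O\{(L/T)^\ell\}=O\{\zeta(LT)^{-1/2}\}$. Since $x_{t_I}^c$ is a level array, this part is of type $[3]$.

Finally, for $i\le2\ell-2$, $P$ annihilates $v_t^ix_{t_I}^c$, and $v_t^i-v_I^i=O(\theta^2)$. This proves (A.11).

*Step 3: sample moments.* A $[1]\times[2]$ moment is a bilinear form in regular arrays. Its weights have largest entry $O(n^{-1})$ and Frobenius norm $O(\theta)$. For $[2]\times[2]$, both orders are multiplied by $L$. Also, a block-diagonal matrix with bounded entries maps a level array to $L$ times a level array. Lemma 2 therefore gives these orders for $M_{ab}$.

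| | $[1]$ | $[2]$ | $[3]$ |
|---|---|---|---|
| $[1]$ | $1$ | $1$ | $\zeta\theta/L$ |
| $[2]$ | $1$ | $L$ | $\zeta\theta$ |
| $[3]$ | $\zeta\theta/L$ | $\zeta\theta$ | $\zeta^2/L$ |

For two regular arrays, omitting $P$ changes $M_{ab}$ by $O(L^{-1})$, again by Lemma 2(ii). Without $P$, the cross-products of $\varepsilon_t$ with $s_t^c$, and of $\bar\varepsilon_t$ with $\bar s_t$, have mean zero and are $O(n^{-1/2})$. Combining these facts with Lemma 2(i), (A.9) and (A.11), we obtain
$$
\begin{gathered}
M_{\mathbf{ff}}=\mathcal K_{\ell-1}\otimes\Sigma_s+O(\eta),\qquad M_{u\mathbf f}=O(\theta\eta),\qquad M_{uu}=\Omega+O(\theta\eta),\\
M_{\mathbf{xf}}=O(1),\qquad M_{\mathbf xu}=O(1).
\end{gathered} \tag{A.12}
$$

By (A.1), and because $P$ removes constants, $N\bar w=N\Psi\bar\varepsilon-P\Upsilon\bar s$. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\sum_{t\in I}(N\bar w)_t(N\bar w)_t'=\sigma_L^2\Lambda+O(L^{3/2}).
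$$
In the leading term of $M_{\mathbf{xx}}$, replacing $w^c$ by $\bar w$ changes the mean by $O(Lh)$, and the fluctuation about the mean is $O(L\theta)$. Hence
$$
M_{\mathbf{xx}}=(\sigma_L^2/L)\{\mathcal K_{2\ell-2}\otimes\Lambda+O(\eta)\}. \tag{A.13}
$$
Its leading $q\times q$ block is $\widetilde\Lambda$.

Next, (A.11) and the table show that
$$
M_{\mathbf xu}=\sum_t\pi_t\{\mathbf p_{2\ell-2}(v_I)\otimes(Nw^c)_t\}\varepsilon_t'+O(\theta^2+h^\ell L+\zeta\theta+L^{-1}).
$$
Freezing $w^c$ and $\varepsilon$ costs $O(h+\theta\sqrt h)$. The term $P\Upsilon\bar s$ contributes $O(n^{-1/2}+L^{-1})$. What remains is built from the terms $N_{tj}\Psi\bar\varepsilon_j\bar\varepsilon_t'$.

Multiply on the right by $\alpha^+$. The terms with $j=t$ then have mean zero, because $\Psi\Omega\alpha^+=0$. They are independent, so they contribute $O(n^{-1/2})$. All these errors are $O(\theta\eta)$ by (A.9). With
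$$
E_I=\sigma_L^{-1}\sum_{t,j\in I,\ t\ne j}N_{tj}e_je_t',
$$
we conclude that
$$
M_{\mathbf xu}\alpha^+=\frac{\sigma_L}n\sum_IK(v_I)\,\mathbf p_{2\ell-2}(v_I)\otimes(\Psi\omega E_I\omega'\alpha^+)+O(\theta\eta). \tag{A.14}
$$
The $E_I$ are independent and centred. They have no diagonal terms, so two applications of Burkholder's inequality give $\|E_I\|_{2m}\le c$. The leading term in (A.14) is therefore $O(\theta)$.

*Step 4: linear representation.* The normal equations give
$$
\begin{aligned}
\mathbf A&=(M_{u\mathbf f}-M_{u\mathbf x}M_{\mathbf{xx}}^{-1}M_{\mathbf{xf}})(M_{\mathbf{ff}}-M_{\mathbf{fx}}M_{\mathbf{xx}}^{-1}M_{\mathbf{xf}})^{-1}=O_p(\theta\eta),\\
\mathbf B&=(M_{u\mathbf x}-\mathbf AM_{\mathbf{fx}})M_{\mathbf{xx}}^{-1}=O_p(L^{-1}).
\end{aligned}
$$
Also $\widetilde\Omega=M_{uu}-\mathbf AM_{\mathbf fu}-\mathbf BM_{\mathbf xu}=\Omega+O_p(\theta\eta)$. Thus $\widetilde\Xi-\Xi$ and $\widetilde\alpha^+-\alpha^+$ are $O_p(\theta\eta)$, and
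$$
\mathbf B'\widetilde\alpha^+=M_{\mathbf{xx}}^{-1}\{M_{\mathbf xu}\alpha^++O_p(\theta\eta)\}.
$$

Define the Lipschitz matrix functions $O_1=\omega'\Psi'\Lambda^{-1/2}$ and $O_2=\omega'\alpha^+\Xi^{1/2}$. They satisfy $O_1'O_1=I_q$, $O_2'O_2=I_r$ and $O_1'O_2=0$. Substituting (A.13) and (A.14) into (A.10) gives
$$
\mathcal Z(\delta_0;C)=\sum_I\pi_I^*(\delta_0)\,O_1(\delta_0)'E_IO_2(\delta_0)+O_p(\eta).
$$
Put $\chi_I=O_1(t_I/T)'E_IO_2(t_I/T)$. We have $\sum_I\pi_I^{*2}=1+O(\theta^2)$ and $\max_I|\pi_I^*|=O(\theta)$. By independence, moving the argument of $O_1$ and $O_2$ to $t_I/T$ costs $O(h)$ in $L^m$. Hence
$$
\mathcal Z(\delta_0;C)=\sum_I\pi_I^*(\delta_0)\chi_I+O_p(\eta). \tag{A.15}
$$

The $\chi_I$ do not depend on $\delta_0$. They are independent and centred, with bounded fourth moments. In the covariance of two entries, only the pairings $(t,j)=(t',j')$ and $(t,j)=(j',t')$ can contribute. The first gives the identity matrix, and the second vanishes because $O_1'O_2=0$. So $\operatorname{Var}(\operatorname{vec}\chi_I)=I_{qr}$.

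Lyapunov's theorem now gives the limit of $\mathcal Z$. The first limit in the theorem follows from $\widetilde\Lambda/L\to_pc_\ell\Lambda$ and $\widetilde\Xi\to_p\Xi$. ∎

### Proof of Theorem 4

*Step 1: uniform linearisation.* The bounds (A.12)–(A.14), and the bound on the replacement made just before (A.15), now hold in every $L^m$, with constants uniform over $\mathbb G$. This grid has at most $T$ points. Fix $\epsilon>0$. By Markov's inequality and a union bound, with probability tending to one all these bounds hold simultaneously on $\mathbb G$ with an extra factor $T^\epsilon$.

The matrices $\Sigma_s,\Lambda,\Omega,\Xi$ are continuous and uniformly positive definite. The remainder of Step 4 of the preceding proof uses only a fixed number of products, inverses and square roots. Taking $\epsilon$ small enough therefore gives
$$
\max_{\delta\in\mathbb G}\Big\|\mathcal Z(\delta;C(\delta))-\sum_I\pi_I^*(\delta)\chi_I\Big\|_{\max}=O_p(T^{-\gamma/2}). \tag{A.16}
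$$
It also shows that $\widetilde\Lambda/L$ and $\widetilde\Xi$ converge uniformly on $\mathbb G$.

*Step 2: Gaussian approximation.* We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Let $Y_1,\dots,Y_b$ be independent centred vectors in $\mathbb R^d$. Suppose that, for some $\bar B\ge1$ and all $i,j$,
$$
\frac1b\sum_i\mathbb EY_{ij}^2\ge\frac12,\qquad \frac1b\sum_i\mathbb E|Y_{ij}|^{2+l}\le\bar B^l\ \ (l=1,2),\qquad \mathbb E\max_j|Y_{ij}/\bar B|^m\le2.
$$
Then, uniformly over rectangles, the law of $b^{-1/2}\sum_iY_i$ differs from the Gaussian law with the same covariance by at most
$$
c_m\Big\{\Big(\frac{\bar B^2\log^7(db)}b\Big)^{1/6}+\Big(\frac{\bar B^2\log^3(db)}{b^{1-2/m}}\Big)^{1/3}\Big\}.
$$

Let $b\le T$ be the number of complete blocks. Let $Y_I$ collect the entries of $\sqrt b\,\pi_I^*(\delta)\chi_I$ over $\delta\in\mathbb G$, so that $d\le qrT$. The conditions hold with $\bar B=c\theta\sqrt b$. The bound is then of order
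$$
(\theta^2\log^7T)^{1/6}+(\theta^2T^{2/m}\log^3T)^{1/3},
$$
which tends to zero for $m>1/\gamma$. Since $\operatorname{Var}(\operatorname{vec}\chi_I)=I_{qr}$, the approximating Gaussian vector is the one that defines $\mathcal M^*$.

Its variances are at least $1/2$ for large $T$. Nazarov's inequality (Lemma A.1 of the same paper) therefore gives
$$
\sup_y\mathbb P(|\mathcal M^*-y|\le a)\le ca\sqrt{\log T},\qquad a>0. \tag{A.17}
$$
So the error in (A.16) is negligible, which proves the first assertion. The coverage statement follows because $\mathcal M^*$ has a continuous distribution. ∎

### Proof of Corollary 2

Uniformly on $\mathbb G$, the eigenvalues of $\widetilde\Lambda/L$ and $\widetilde\Xi$ are bounded away from zero and infinity with probability tending to one. Replacing $C_0$ by $\widehat C_0$ therefore changes the statistic by $O_p(\sqrt{nL}/T)=O_p(h\theta)=O_p(T^{-\gamma})$. Under $H_0$, the claim follows from Theorem 4 and (A.17).

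Under the alternative, continuity of $C$ keeps $\max_{\delta\in\mathbb G}\|C(\delta)-C_0\|$ away from zero. Thus $\mathcal M$ is at least of order $\sqrt{nL}$, which grows as a power of $T$ by (A.9). Since $c^*_{1-\tau}=O(\sqrt{\log T})$, the rejection probability tends to one. ∎
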